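\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{itheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\er}{\mathrm{er}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\TN}{\mathrm{TN}}
\DeclareMathOperator{\Log}{Log}

\title{Optimal Learning Under General Noise Profiles:\\ ERM Suffices for Tsybakov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Probably Approximately Correct (PAC) learning with label noise, a learner receives $n$ i.i.d.\ examples whose Bayes classifier belongs to a known class of VC dimension $d$. The Tsybakov noise model, with parameters $(a,\alpha)$, limits the mass of the very noisy instances. Hanneke, Wang and Xu \cite{HWX26} recently removed the logarithmic factor from the classical upper bound in this model. Their algorithm learns a partition of the instance space, and it must be given $a$, $\alpha$ and the confidence $\delta$.

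In this work, we show that every empirical risk minimizer (ERM) already has excess risk
\[
O\left(\frac1{1-\alpha}\Big(\frac{ad}{n}\Big)^{\frac1{2-\alpha}}+\Big(\frac{a\log(1/\delta)}{n}\Big)^{\frac1{2-\alpha}}\right),
\]
for all $n$ and with a universal constant. We also prove that no learner can avoid the factor $1/(1-\alpha)$. This answers four open questions of \cite{HWX26}. Both bounds come from a formula for the minimax rate in terms of a \emph{noise profile}, that is, a bound on the distribution function of the log-odds of the label. A majority vote of three ERMs attains this rate without knowing the profile. The formula is tight up to universal constants for every profile once $n/d$ is large, and at all sample sizes for a family that includes every Tsybakov and Massart model.
\end{abstract}

\section{Introduction}
The PAC model \cite{VC74,Val84} describes binary classification as follows. A distribution $\cD$ on $\cX\times\{0,1\}$ is unknown, and a class $\cH\subseteq\{0,1\}^{\cX}$ of VC dimension $d\ge1$ is known. From a sample $S_n\sim\cD^n$, the learner produces a classifier $h$, whose error is $\er(h)=\Pr_{(x,y)\sim\cD}(h(x)\ne y)$. Put $\eta(x)=\Pr(Y=1\mid X=x)$. The Bayes classifier $h^*=\mathbf 1(\eta\ge1/2)$ has the least possible error, and we study the excess risk $\cE(h)=\er(h)-\er(h^*)$ that can be guaranteed with probability $1-\delta$. Throughout, $u=\log(1/\delta)$.

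\paragraph{Realizable learning.}
When $h^*\in\cH$ and the labels are noiseless, the optimal rate is $(d+u)/n$. The lower bound is from \cite{EHKV89}, and the upper bound is due to Hanneke \cite{Han16}, following Simon \cite{Sim15}. On some classes, all proper learners, including ERM, lose a factor $\log(n/d)$ \cite{BHMZ20}. Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{AHLZ24} showed that a majority of three independent ERMs is optimal in expectation. Rawal and Zhivotovskiy \cite{RZ26} recently proved that it is also optimal with high probability.

\paragraph{Learning with label noise.}
Under Massart noise, $h^*\in\cH$ and $|2\eta-1|\ge m_0$. For $m_0\ge\sqrt{d/n}$, Massart and N\'ed\'elec \cite{MN06} bounded the expected excess risk of ERM by a multiple of $\frac{d}{nm_0}(1+\log(nm_0^2/d))$. They showed that on rich classes this is tight up to a factor $1-m_0$, which leaves a gap when the noise is small. Refinements that depend on the class or the marginal appear in \cite{GK06,ZH18}. The Tsybakov model \cite{MT99,Tsy04} lets $\eta$ approach $1/2$ on sets of small mass. Here the known bound for ERM \cite{MN06} exceeds the known lower bound by a logarithmic factor. Hanneke, Wang and Xu \cite{HWX26} closed the minimax gap with a different algorithm. In the agnostic model, Mathiasen, Qian and Zhivotovskiy \cite{MQZ26} obtained the optimal excess error $\sqrt{L^*(d+u)/n}+(d+u)/n$ over $L^*=\inf_{h\in\cH}\er(h)$. For fixed $L^*>0$ this decays as $n^{-1/2}$, so it does not give the faster rates studied here.

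\subsection{Our contributions}
We parametrize Tsybakov noise as in \cite{HWX26}.

\begin{definition}[\textbf{Tsybakov Noise Condition}]
For $a>0$ and $\alpha\in(0,1)$, the model $\TN_\cH(a,\alpha)$ consists of the distributions with $h^*\in\cH$ and
\begin{equation}\label{eq:tn}
\Pr\big(|\eta(X)-1/2|\le t\big)\le(1-\alpha)(2\alpha)^{\frac{\alpha}{1-\alpha}}a^{\frac1{1-\alpha}}\,t^{\frac{\alpha}{1-\alpha}}\qquad\text{for all }t>0.
\end{equation}
\end{definition}

The best previous result that we know is Theorem 1 of \cite{HWX26}. Their learner, MERIT, takes $a,\alpha,d,\delta$ as inputs. Its excess risk is at most
\[
C(a,\alpha)\Big(\frac{d+u}{n}\Big)^{\frac1{2-\alpha}}\qquad\text{provided that}\qquad n=\Omega\Big((d+u)\big(\tfrac{4(2-\alpha)}{1-\alpha}\big)^{\frac{8(2-\alpha)}{1-\alpha}}\Big),
\]
and the stated constant $C(a,\alpha)$ is exponential in $1/(1-\alpha)$. They ask whether the optimal rate can be reached without knowing $(a,\alpha)$, without knowing $\delta$, in expectation, and by an efficient reduction to an ERM oracle. A single oracle call does all four.

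\begin{itheorem}
For every $\cD\in\TN_\cH(a,\alpha)$ and every $n$, with probability at least $1-\delta$, every ERM $h$ satisfies
\[
\cE(h)\le C\left(\frac1{1-\alpha}\Big(\frac{ad}{n}\Big)^{\frac1{2-\alpha}}+\Big(\frac{au}{n}\Big)^{\frac1{2-\alpha}}\right),
\]
where $C$ is universal. For $a\ge4$, $\delta<1/16$ and large $n$, no learner improves on this by more than a universal factor, even for halfspaces.
\end{itheorem}

Theorem~\ref{thm:tsy} gives the precise statement, which is also tight for small $n$. We derive it from a result about general noise. Suppose that $\Pr(|\log\frac{\eta(X)}{1-\eta(X)}|\le s)\le G(s)$ for all $s>0$. We show that a majority of three ERMs has expected excess risk of order at most
\[
\frac dn\left(1+\int_0^\infty\log\Big(1+\frac{ns^2G(s)}{d}\Big)\frac{ds}{s^2}\right).
\]
We prove a matching lower bound when $G$ satisfies a mild regularity condition, and for every $G$ when $n/d$ is large. The dependence on $\delta$ is determined as well (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For example, under Massart noise with flip probabilities at most $\nu\le1/4$, the minimax rate is
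\[
\frac dn\Big(1+\frac{\log(n/d)}{\log(1/\nu)}\Big)+\frac un .
\]
This closes the small-noise gap mentioned above. Finally, Theorem~\ref{thm:mis} extends the Tsybakov bound for ERM to the case $h^*\notin\cH$.

\subsection{Paper outline}
Section~\ref{sec:prelim} defines noise profiles and their rates. Section~\ref{sec:overview} explains the arguments and their origins. Section~\ref{sec:main} states the theorems and proves the main upper bounds. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:proofs} contains the lower bound and the remaining calculations, and Appendix~\ref{app:conc} proves the two concentration inequalities that we use.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural, and $\Log z=\log(e+z)$, so that $1\le\Log z\le1+\log(1+z)$ for $z\ge0$. The symbols $\lesssim,\gtrsim,\asymp$ hide \emph{universal} constants only. We write $\|Z\|_q=(\E|Z|^q)^{1/q}$. As usual, we assume that suprema over $\cH$ reduce to countable ones and that learning rules are jointly measurable.

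Let $P$ be the marginal of $\cD$ on $\cX$, and let $\hat P$ be its empirical version. The \emph{margin} and the \emph{log-odds} at $x$ are $m(x)=|2\eta(x)-1|$ and $\lambda(x)=|\log\frac{\eta(x)}{1-\eta(x)}|\in[0,\infty]$. The label at $x$ differs from $h^*(x)$ with probability $1/(1+e^{\lambda(x)})$. Since $m=\tanh(\lambda/2)$,
\begin{equation}\label{eq:ml}
\tfrac25\min\{\lambda,1\}\le m\le\lambda .
\end{equation}
Let $\xi(x,y)=1$ if $y=h^*(x)$, and $\xi(x,y)=-1$ otherwise. For $A\subseteq\cX$, put
\[
\hat\mu(A)=\frac1n\sum_{i=1}^n\xi(x_i,y_i)\mathbf 1_A(x_i),\qquad \mu(A)=\E\hat\mu(A)=\int_Am\,dP .
\]
The sets $D_h=\{h\ne h^*\}$, for $h\in\cH$, form a class $\cC$ of VC dimension $d$. For any classifier $h$ we have $\cE(h)=\mu(D_h)$, and $\hat\mu(D_h)$ is the empirical error of $h$ minus that of $h^*$. Let $\ERM(\cH;S)$ be the set of minimizers of the empirical error on $S$. If $h^*\in\cH$, every $h\in\ERM(\cH;S_n)$ satisfies $\hat\mu(D_h)\le0$.

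\begin{definition}[\textbf{Noise Profile}]
A profile is a nondecreasing function $G:(0,\infty)\to[0,1]$. The model $\NP_\cH(G)$ consists of the distributions with $h^*\in\cH$ and $P(\lambda\le s)\le G(s)$ for all $s\in(0,\infty)$. We call $G$ \emph{regular} if $G(2s)\ge\sqrt{G(s)}$ for all $s\ge1$.
\end{definition}

Regularity imposes no growth condition near $s=0$. It holds whenever $G(2)=1$. It also holds for the realizable model ($G=0$), for Massart models ($G=\mathbf 1_{[\sigma,\infty)}$) and, as we verify below, for Tsybakov models.

\begin{definition}[\textbf{Rate of a Profile}]
For $r>0$, define
\[
\Phi_G(r)=r\int_0^\infty\log\Big(1+\frac{s^2G(s)}r\Big)\frac{ds}{s^2},\qquad
\phi_G(r)=\sup_{s>0}\,\min\Big\{sG(s),\frac rs\Big\},
\]
with $\phi_G(0)=0$. For real $n>0$ and $u\ge0$, let
\[
R_G(n,d,u)=\Phi_G(d/n)+\phi_G(u/n)+(d+u)/n .
\]
Define $\underline R_G$ in the same way, with $\Phi_G$ replaced by
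\[
\underline\Phi_G(r)=r\int_0^1\log\Big(1+\frac{s^2G(s)}r\Big)\frac{ds}{s^2}+\sup_{s\ge1}\frac rs\log\Big(1+\frac{G(s)}r\Big).
\]
\end{definition}

Each $f\in\{\Phi_G,\underline\Phi_G,\phi_G\}$ is nondecreasing in $r$ and in $G$, and satisfies $f(cr)\le cf(r)$ for $c\ge1$. In particular, it is subadditive. Integrating over $[s,\infty)$ only gives $\Phi_G(r)\ge\frac rs\log(1+s^2G(s)/r)$, and hence $\phi_G\le2\Phi_G$. Consequently,
\begin{equation}\label{eq:scale}
R_G(n',d,q)\lesssim R_G(n,d,u)\qquad\text{whenever }n'\ge n/5\text{ and }q\le2(u+1).
\end{equation}

\section{Technical Overview}\label{sec:overview}

\subsection{Proof of concepts}
We take from \cite{HWX26} the idea of dividing $\cX$ into regions with dyadic noise levels, and of using the small mass of a noisy region to shrink the logarithm in its error bound. MERIT estimates these regions and constrains its output on each of them. Our observation is that the regions are needed only in the analysis. If $(A_j)$ is any partition of $\cX$ and $h$ is an ERM, then
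\[
\tfrac12\cE(h)\le\tfrac12\mu(D_h)-\hat\mu(D_h)\le\sum_j\sup_{D\in\cC}\big(\tfrac12\mu(D\cap A_j)-\hat\mu(D\cap A_j)\big).
\]
This does not require $h$ to be empirically good on any single region. We may therefore let the $A_j$ be level sets of the unknown function $\lambda$. Each summand is an offset process, of the kind studied in \cite{LRS15,ZH18}. A split into two regions was used earlier in the analysis of histogram rules \cite{BS16}.

A layer with margin about $s$ contributes $\frac d{ns}\Log(ns^2P(A_j)/d)$. Under Tsybakov noise with $a$ of constant order, the layer at $s=2^j(d/n)^{(1-\alpha)/(2-\alpha)}$ therefore contributes about $2^{-j}(1+\frac j{1-\alpha})(d/n)^{1/(2-\alpha)}$. The sum over $j\ge0$ converges, and it produces the factor $1/(1-\alpha)$.

For a general profile, many layers can contribute equally. A matching lower bound must then force errors on all of them without dividing the VC dimension among them. We do this with paths in a tree, where each level of the tree has its own noise level. A single level is a sparse construction like that of \cite{MN06}. A second-moment calculation shows that the deeper levels do not reveal the earlier ones. Such calculations are familiar from the detection of paths in trees \cite{ACHZ08}.

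\subsection{Algorithmic design}
Under Tsybakov noise with $a\ge4$, the algorithm is just ERM. When almost all labels are nearly noiseless, ERM can pay the term $(d/n)\log(n/d)$ of the realizable case. To remove it, we use the majority-of-three rule of \cite{AHLZ24}.

The vote is wrong only where two voters are wrong, so we bound the overlap of two independent error sets, as in \cite{Sim15,AHLZ24,RZ26}. We show that on any fixed region $\Delta$, the extra term paid by ERM is only $(d/n)\Log(n\mu(\Delta)/d)$. We then prove that this property alone controls all moments of the overlap. Like \cite{RZ26}, we write the $q$-th moment as an integral over $q$ test points and treat these points one at a time. Their statement concerns consistent classifiers. Ours concerns arbitrary random sets, and we prove it by a change of measure.

\section{Optimal PAC Learners under General Noise Profiles}\label{sec:main}

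\begin{algo}[\textbf{Majority of three ERMs} \cite{AHLZ24}]\label{alg}
Given $n\ge3$ examples, take three disjoint blocks of size $\lfloor n/3\rfloor$. Run ERM on each block, with any fixed tie-breaking rule. Return the pointwise majority $h_{\rm maj}$ of the three outputs.
\end{algo}

The lower bounds use one class $\cH_d$ of each VC dimension $d$. For $d\ge3$, it is the class of homogeneous halfspaces $x\mapsto\mathbf 1(\langle w,x\rangle>0)$ in $\mathbb R^d$. For $d\le2$, it is the tree class $\mathcal T_d$ of Appendix~\ref{app:lower}. We say that $\varepsilon$ is \emph{unavoidable} in a model if, for every learner, possibly improper or randomized, some distribution in the model makes its excess risk at least $c\varepsilon$ with probability greater than $\delta$. Here $c>0$ is universal.

\begin{theorem}[\textbf{Tsybakov Noise}]\label{thm:tsy}
Let $\alpha,\delta\in(0,1)$, $a>0$ and $n\ge1$. Put
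\[
\rho(r)=\min\big\{\sqrt r,\ (ar)^{\frac1{2-\alpha}}\big\},\qquad K=\min\Big\{\frac1{1-\alpha},\ \Log\frac{(n/d)^\alpha}{a^2}\Big\}.
\]
\begin{enumerate}
\item[(i)] Let $\cH$ have VC dimension $d$, and let $\cD\in\TN_\cH(a,\alpha)$. With probability at least $1-\delta$, every $h\in\ERM(\cH;S_n)$ satisfies $\cE(h)\lesssim K\rho(d/n)+\rho(u/n)$. Moreover, $\E\sup_{h\in\ERM(\cH;S_n)}\cE(h)\lesssim K\rho(d/n)$.
\item[(ii)] Let $\delta<1/16$ and $n\ge d+u$. If $a\ge4$, then $K\rho(d/n)+\rho(u/n)$ is unavoidable in $\TN_{\cH_d}(a,\alpha)$.
\item[(iii)] For the same $\delta,n$ and every nonempty Tsybakov model, including those with $a<4$, Algorithm~\ref{alg} is minimax optimal up to a universal factor, in the worst case over classes of VC dimension $d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Upper Bounds for Every Profile}]\label{thm:upper}
Let $\cH$ have VC dimension $d$, let $\cD\in\NP_\cH(G)$, and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, the second for $n\ge3$:
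\begin{align}
\sup_{h\in\ERM(\cH;S_n)}\cE(h)&\lesssim R_G(n,d,u)+\frac dn\Log\frac nd,\label{eq:erm}\\
\cE(h_{\rm maj})&\lesssim R_G(n,d,u).\label{eq:maj}
\end{align}
Both bounds also hold in expectation, with $u=0$.
\end{theorem}

\begin{theorem}[\textbf{Lower Bound for Every Profile}]\label{thm:lower}
Let $\delta<1/16$ and $n\ge d+u$. Then $\underline R_G(n,d,u)$ is unavoidable in $\NP_{\cH_d}(G)$. If $G$ is regular, or if $n/d$ exceeds a threshold depending only on $G$, then $R_G(n,d,u)$ is unavoidable as well.
\end{theorem}

Taking $\delta=1/20$ gives the corresponding lower bounds in expectation.

\begin{corollary}[\textbf{Massart Noise}]\label{cor:massart}
Suppose that $h^*\in\cH$ and that all flip probabilities are at most $\nu\in(0,1/2)$. Put $\sigma=\log\frac{1-\nu}\nu$, and let $\delta<1/16$ and $n\min\{\sigma^2,1\}\ge d+u$. In the worst case over classes of VC dimension $d$, the minimax excess risk has order
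\[
\frac{d\Log(n\sigma^2/d)+u}{n\sigma}+\frac{d+u}n ,
\]
and Algorithm~\ref{alg} attains it.
\end{corollary}

\begin{theorem}[\textbf{Bayes Classifier Outside the Class}]\label{thm:mis}
Let $\cD$ satisfy \eqref{eq:tn}, and let $\cH$ be any class of VC dimension $d$. Put $\tau=\inf_{h\in\cH}\cE(h)$ and $\varepsilon=\frac1{1-\alpha}(ad/n)^{1/(2-\alpha)}+(au/n)^{1/(2-\alpha)}$. With probability at least $1-\delta$, every $h\in\ERM(\cH;S_n)$ satisfies
\[
\er(h)-\inf_{g\in\cH}\er(g)\lesssim\varepsilon+\tau^{\alpha/2}\varepsilon^{1-\alpha/2}.
\]
\end{theorem}

For fixed $(a,\alpha)$, this has the form of Lecu\'e's aggregation rate for finite classes \cite{Lec07}, with $d$ in place of $\log|\cH|$.

\begin{remark}
Among proper learners, ERM is minimax optimal for every profile, regular or not, in the worst case over classes and for $\delta$ below a numerical constant. Indeed, \cite{BHMZ20} gives classes of every VC dimension $d$ on which proper learners need $\Omega((d/\epsilon)\log(1/\epsilon))$ noiseless examples to reach error $\epsilon$. Noiseless distributions satisfy every profile. By Lemma~\ref{lem:compare}, the right side of \eqref{eq:erm} is at most a constant times $\underline R_G+\frac dn\Log\frac nd$, and Theorem~\ref{thm:lower} accounts for the first term.
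\end{remark}

The proofs use two concentration inequalities, both proved in Appendix~\ref{app:conc}. Neither requires $h^*\in\cH$. The first is an offset form of standard localized VC bounds \cite{MN06,GK06}, restricted to a region as in \cite{HWX26}.

\begin{lemma}\label{lem:offset}
Fix $A\subseteq\cX$, $\zeta:\cX\times\{0,1\}\to[-1,1]$, $\theta\in(0,1]$ and $q\ge1$. Let $\mathrm{dev}(B)=\big|\frac1n\sum_i\zeta(x_i,y_i)\mathbf 1_B(x_i)-\E[\zeta\mathbf 1_B]\big|$. Then
\[
\Big\|\sup_{D\in\cC}\big(\mathrm{dev}(D\cap A)-\theta P(D\cap A)\big)_+\Big\|_q\lesssim\frac{d\Log(n\theta^2P(A)/d)+q}{n\theta}.
\]
\end{lemma}

The second compares $\hat\mu$ with $\hat P$ instead of $P$. This gains a factor $1/s$ on regions with little noise.

\begin{lemma}\label{lem:quiet}
Fix $s\ge1$, $A\subseteq\{\lambda\ge s\}$ and $q\ge1$. Then
\[
\Big\|\sup_{D\in\cC}\big(\tfrac15\hat P(D\cap A)-\hat\mu(D\cap A)\big)_+\Big\|_q\lesssim\frac{d\Log(nP(A)/d)+q}{ns}.
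\]
\end{lemma}

Next we add up these bounds over dyadic scales.

\begin{lemma}\label{lem:sum}
For every profile $G$ and all real $n>0$ and $q\ge1$, there is an integer $J\ge0$ such that
\[
2^{-J}G(2^{-J})+\sum_{j\ge-J}\frac{d\Log(n4^jG(2^j)/d)+q}{n2^j}\lesssim R_G(n,d,q).
\]
\end{lemma}
\begin{proof}
Put $r=(d+q)/n$, and take the least $J\ge0$ with $4^{-J}G(2^{-J})\le r$. The first term is then at most $2^Jr$. If $J\ge1$, then $s=2^{1-J}$ satisfies $sG(s)>r/s$, so $2^Jr\le2\phi_G(r)$. In either case,
\[
2^Jr\le r+2\phi_G(r)\lesssim R_G(n,d,q).
\]
Now use $\Log z\le1+\log(1+z)$, the identity $2^{-j}=2\int_{2^j}^{2^{j+1}}s^{-2}ds$, and the monotonicity of $s^2G(s)$. They bound the series by $2^{J+1}r+2\Phi_G(d/n)$.
\end{proof}

The main estimate bounds the excess risk that ERM incurs inside any fixed region.

\begin{lemma}\label{lem:region}
Let $\cD\in\NP_\cH(G)$. For every fixed $\Delta\subseteq\cX$ and every $q\ge1$,
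\[
\Big\|\sup_{h\in\ERM(\cH;S_n)}\mu(D_h\cap\Delta)\Big\|_q\lesssim R_G(n,d,q)+\frac dn\Log\frac{n\mu(\Delta)}d .
\]
\end{lemma}
\begin{proof}
Take $J$ from Lemma~\ref{lem:sum}, and let $e_j$ be the $j$-th term of the series there. Define
\[
A_{-J}=\{\lambda\le2^{-J}\},\qquad A_j=\{2^{j-1}<\lambda\le2^j\}\quad(j>-J).
\]
Then $P(A_j)\le G(2^j)$ for every $j$. Put
\[
W_j=\begin{cases}\sup_{D\in\cC}\big(\tfrac12\mu(D\cap A_j)-\hat\mu(D\cap A_j)\big)_+,&-J\le j\le0,\\[2pt]
\sup_{D\in\cC}\big(\tfrac15\hat P(D\cap A_j)-\hat\mu(D\cap A_j)\big)_+,&j\ge1.\end{cases}
\]
There are three cases.
\begin{itemize}
\item On subsets of $A_{-J}$ we have $\frac12\mu-\hat\mu\le(|\hat\mu-\mu|-2^{-J}P)+2^{-J}G(2^{-J})$. Lemma~\ref{lem:offset} with $\zeta=\xi$ and $\theta=2^{-J}$ gives $\|W_{-J}\|_q\lesssim e_{-J}+2^{-J}G(2^{-J})$.
\item For $-J<j\le0$, \eqref{eq:ml} gives $m\ge2^j/5$ on $A_j$. On subsets of $A_j$, therefore, $\frac12\mu-\hat\mu\le|\hat\mu-\mu|-\frac{2^j}{10}P$. Lemma~\ref{lem:offset} gives $\|W_j\|_q\lesssim e_j$.
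\item For $j\ge1$, Lemma~\ref{lem:quiet} with $s=2^{j-1}$ gives $\|W_j\|_q\lesssim e_j$.
\end{itemize}
By Minkowski's inequality and Lemma~\ref{lem:sum}, the sum $W=\sum_jW_j$ satisfies $\|W\|_q\lesssim R_G(n,d,q)$.

Let $\cX_+=\{\lambda>1\}$. Almost surely, $\hat\mu=\hat P$ on subsets of $\{\lambda=\infty\}$. Summing over this set and all the layers, we find that every ERM $h$ satisfies
\begin{equation}\label{eq:basic}
\tfrac12\mu(D_h\setminus\cX_+)+\tfrac15\hat P(D_h\cap\cX_+)\le\hat\mu(D_h)+W\le W .
\end{equation}
Put $A=\Delta\cap\cX_+$ and $V=\sup_{D\in\cC}(\frac12P(D\cap A)-\hat P(D\cap A))_+$. By \eqref{eq:ml}, $P(A)\le\frac52\mu(\Delta)$. Lemma~\ref{lem:offset} with $\zeta=1$ and $\theta=1/2$ gives $\|V\|_q\lesssim(d\Log(n\mu(\Delta)/d)+q)/n$. Finally, $\mu\le P$ and \eqref{eq:basic} give
\[
\mu(D_h\cap\Delta)\le\mu(D_h\setminus\cX_+)+2\hat P(D_h\cap\cX_+)+2V\le10W+2V.\qedhere
\]
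\end{proof}

The last ingredient turns such a regional bound into a bound on overlaps.

\begin{lemma}\label{lem:overlap}
Let $\mu$ be a finite measure on $\cX$, and let $D,D'$ be i.i.d.\ random subsets of $\cX$. Let $q\ge1$ be an integer and let $\varepsilon>0$. Suppose that
\[
\|\mu(D\cap\Delta)\|_{2q}\le\varepsilon\Log(\mu(\Delta)/\varepsilon)\qquad\text{for every fixed }\Delta\subseteq\cX.
\]
Then $\|\mu(D\cap D')\|_q\le11\varepsilon$.
\end{lemma}
\begin{proof}
Rescale $\mu$ so that $\varepsilon=1$. If $g$ is a fixed probability density with respect to $\mu$, then $\mu(g^{1/4}>t)\le t^{-4}$. The layer-cake formula and Minkowski's inequality give
\begin{equation}\label{eq:density}
\Big\|\int_Dg^{1/4}d\mu\Big\|_{2q}\le\int_0^1\Log(t^{-4})\,dt+\int_1^\infty t^{-4}dt\le\log(e+1)+4+\tfrac13\le6 .
\end{equation}
For $x\in\cX^q$, let $p(x)=\Pr(x\in D^q)$. By Fubini's theorem and independence,
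\[
Z:=\E\,\mu(D\cap D')^q=\int p^2\,d\mu^q .
\]
We may assume that $Z>0$. Factor the probability density $f=p^2/Z$ into conditional densities, $f(x)=\prod_{i=1}^qf_i(x_i\mid x_{<i})$, using the uniform density after any prefix of marginal density zero. Define
\[
U_i=\int_Df_i(y\mid x_{<i})^{1/4}\,d\mu(y),\qquad\Gamma=p(x)^{1/2}\prod_{i=1}^qU_i .
\]
Note that $U_i$ depends only on $D$ and $x_{<i}$.

Let $\mathbb Q$ be the law on pairs $(D,x)$ with density $p(x)\mathbf 1(x\in D^q)/Z$ relative to the product of the law of $D$ and $\mu^q$. It is a probability measure. Also $\Gamma>0$ holds $\mathbb Q$-almost surely: if $U_i=0$, then $f_i$, and hence $p$, vanishes for almost every $x_i\in D$.

We bound the means of $\Gamma$ and $1/\Gamma$. Applying \eqref{eq:density} for each fixed $x$ gives
\[
\E_{\mathbb Q}[p\,U_i^{2q}]=\int f(x)\,\E\big[\mathbf 1(x\in D^q)U_i^{2q}\big]\,d\mu^q(x)\le6^{2q}.
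\]
By the AM--GM inequality, $\Gamma^2=\prod_i(pU_i^{2q})^{1/q}\le\frac1q\sum_ipU_i^{2q}$. Hence $\E_{\mathbb Q}\Gamma\le6^q$. Next, $p^{1/2}=Z^{1/4}f^{1/4}$. Reading ratios with denominator zero as zero, we obtain
\[
\E_{\mathbb Q}[1/\Gamma]=Z^{-3/4}\,\E\int_{D^q}\prod_{i=1}^q\frac{f_i(x_i\mid x_{<i})^{1/4}}{U_i}\,d\mu^q(x)\le Z^{-3/4}.
\]
For the inequality, integrate $x_q,x_{q-1},\dots,x_1$ in that order; each integration contributes at most $1$. Therefore $1\le\E_{\mathbb Q}[\Gamma]\,\E_{\mathbb Q}[1/\Gamma]\le6^qZ^{-3/4}$, and so $Z^{1/q}\le6^{4/3}<11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $q=\lceil u\rceil$ for the tail bounds and $q=1$ for the expectations. By Markov's inequality, a random variable exceeds $e$ times its $L_q$ norm with probability at most $e^{-q}$. Thus \eqref{eq:erm} follows from Lemma~\ref{lem:region} with $\Delta=\cX$, together with \eqref{eq:scale}.

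For \eqref{eq:maj}, let $D_1,D_2,D_3$ be the i.i.d.\ sets on which the three voters differ from $h^*$. Put $n'=\lfloor n/3\rfloor\ge n/5$ and $R=R_G(n',d,2q)\ge d/n'$. The function $t\mapsto t\Log(z/t)$ is nondecreasing. Hence Lemma~\ref{lem:region} gives $\|\mu(D_1\cap\Delta)\|_{2q}\le C_1R\Log(\mu(\Delta)/R)$ with $C_1$ universal.

Choose a universal $C_2\ge1$ with $C_1(1+\log C_2)\le C_2$. Since $\Log(C_2z)\le(1+\log C_2)\Log z$, Lemma~\ref{lem:overlap} applies with $\varepsilon=C_2R$. Therefore
\[
\|\cE(h_{\rm maj})\|_q\le\sum_{i<j}\|\mu(D_i\cap D_j)\|_q\le33C_2R\lesssim R_G(n,d,u).\qedhere
\]
\end{proof}

We now specialize to Tsybakov noise. Put
\[
b=\alpha^\alpha(1-\alpha)^{1-\alpha}a\in[a/2,a],\qquad F(t)=\min\{1,(bt^\alpha)^{1/(1-\alpha)}\}.
\]
Condition \eqref{eq:tn} says that $P(m\le t)\le F(t)$ for all $t>0$. Taking $t=1$ shows that it can hold only if $b\ge1$, which we assume from now on. Then
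\[
\TN_\cH(a,\alpha)=\NP_\cH(G_{a,\alpha})\subseteq\NP_\cH(F),\qquad\text{where }G_{a,\alpha}(s)=F(\tanh(s/2)).
\]
The following calculation is carried out in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:eval}
For all $r>0$, we have $\phi_F(r)\asymp\rho(r)$ and $\Phi_F(r)\asymp\rho(r)\min\{\frac1{1-\alpha},\Log(r^{-\alpha}a^{-2})\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tsy}]
(i) Since $a\ge1$, the claim is trivial if $d>n$ or $u>n$. For $r\le1$ we have $r\le\rho(r)$. Also $F=1$ on $[1,\infty)$, so $\Phi_F(r)\ge r\log(1+1/r)$, and the last term of \eqref{eq:erm} is at most $R_F$. The claim follows from \eqref{eq:erm} for the profile $F$ and Lemma~\ref{lem:eval}.

(iii) By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to show that $G=G_{a,\alpha}$ is regular. Let $s\ge1$ and $t=\tanh(s/2)\in[2/5,1]$. The inequality $(1+t^2)^2\le4t$ holds at both ends of this interval, and hence throughout it by convexity. Thus $\tanh s=2t/(1+t^2)\ge\sqrt t$. As $b\ge1$, we obtain $G(2s)\ge F(\sqrt t)\ge\sqrt{F(t)}=\sqrt{G(s)}$.

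(ii) If $a\ge4$, then $b\ge2$ and $F(1/2)=1$. Since $\tanh(s/2)\ge\min\{s/3,1/2\}$, we have $G(s)\ge F(s/3)$ for all $s$. A change of variable gives $\Phi_G\ge\Phi_F/3$ and $\phi_G\ge\phi_F/3$. Now apply Theorem~\ref{thm:lower} to the regular profile $G$, and use Lemma~\ref{lem:eval}.
\end{proof}

\section{Conclusion and Future Works}\label{sec:conclusion}
The logarithm in the classical Tsybakov bound for ERM came from the analysis. ERM attains the optimal rate with no tuning, and for $a\ge4$ it has the optimal dependence on every parameter. A vote of three ERMs is optimal simultaneously for all regular noise profiles.

Two questions remain. First, we have not determined the rate for irregular profiles at small sample sizes, and some condition is needed in the second part of Theorem~\ref{thm:lower}. For example, let $r=d/n$ and $G(s)=\min\{1,re^{s/2}\}$. The Bayes error is then at most $\E e^{-\lambda}\le2r$, so \cite{MQZ26} gives excess risk $O(r)$ at constant confidence, while $\Phi_G(r)\gtrsim r\log\log(1/r)$. Second, our learners are efficient only relative to an ERM oracle. The question of \cite{HWX26} about attaining the optimal rate for halfspaces in polynomial time is not addressed here.

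\appendix
\section{Omitted proofs in Section~\ref{sec:main}}\label{app:proofs}

\subsection{The lower bound}\label{app:lower}
Take $k$ disjoint rooted trees in which every node has countably infinitely many children. The domain consists of their non-root nodes and one further point $o$. A concept $h_z\in\mathcal T_k$ is given by a tuple $z$ of one node from each tree. It labels these nodes and their ancestors $1$, and all other points $0$. No two nodes of one tree are shattered, while a set of one node from each tree is. So $\mathcal T_k$ has VC dimension $k$.

A \emph{tree family} is specified by a depth $T$ and, for each $j\le T$, an integer $N_j\ge16$, a mass $w_j\ge0$ and a value $s_j\in(0,\infty]$, with $s_1<\dots<s_T$. In each tree, keep $N_j$ children of every kept node of level $j-1$. This leaves $M_j=N_1\cdots N_j$ nodes at level $j$, and each receives mass $w_j$ and log-odds $s_j$. We require $k\sum_jM_jw_j\le1$, and put the remaining mass on $o$ with the noiseless label $0$. For each tuple $z$ of kept nodes of level $T$, let $\cD_z$ be the resulting distribution with Bayes classifier $h_z$. The family satisfies the profile $G$ provided that
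\begin{equation}\label{eq:budget}
k\sum_{i\le j}M_iw_i\le G(s_j)\qquad\text{whenever }s_j<\infty .
\end{equation}

\begin{lemma}\label{lem:tree}
Suppose that a tree family satisfies one of the following:
\begin{enumerate}
\item[(a)] $s_j\le1$ and $4nw_js_j^2\le\log N_j$ for all $j$;
\item[(b)] $T=1$, $s_1<\infty$ and $4nw_1s_1\le\log N_1$;
\item[(c)] $T=1$, $s_1=\infty$ and $nw_1\le1/2$.
\end{enumerate}
Put $L=k\sum_jw_j\min\{s_j,1\}$. For every learner there is a $z$ such that, under $\cD_z$, its excess risk is at least $2L/25$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Draw $z$ uniformly, and regard the learner's random seed as part of the sample. Fix a tree and a level $j$. Say that the learner \emph{succeeds} there if it agrees with $h_z$ on all kept nodes of that level. We claim that it succeeds with probability at most $3/5$.

Condition on the paths in the other trees and on the first $j-1$ steps of the path in this tree. There are $N_j$ equally likely choices $v$ for the next node. Let $Q_v$ be the law of the sample given $v$, and let $B_v$ be the event that the output labels exactly $v$ with $1$ on this level. The events $B_v$ are disjoint, and the success probability is $N_j^{-1}\sum_vQ_v(B_v)$. Let $\cD_0$ have the same marginal and log-odds as the family, with the path in this tree stopped at level $j-1$. Put $Q_0=\cD_0^n$.

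In case (a), consider two continuations $z,z'$ through $v$ whose last common node has level $l\ge j$. A direct calculation at each node gives
\[
\E_{\cD_0}\Big[\frac{d\cD_z}{d\cD_0}\frac{d\cD_{z'}}{d\cD_0}\Big]=1+\sum_{i=j}^lw_i(e^{s_i}+e^{-s_i}-2)\le1+2\sum_{i=j}^lw_is_i^2 .
\]
The $n$-th power of this is at most $\prod_{i=j}^l\sqrt{N_i}$. Two independent uniform continuations agree through level $l$ with probability $\prod_{j<i\le l}N_i^{-1}$. Hence
\[
\E_{Q_0}\Big(\frac{dQ_v}{dQ_0}\Big)^2\le\sqrt{N_j}\sum_{l=j}^T\prod_{j<i\le l}N_i^{-1/2}\le\tfrac43\sqrt{N_j}.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\frac1{N_j}\sum_vQ_v(B_v)\le\frac{(\frac43\sqrt{N_j})^{1/2}}{N_j}\sum_v\sqrt{Q_0(B_v)}\le\Big(\frac4{3\sqrt{N_j}}\Big)^{1/2}\le\frac1{\sqrt3}<\frac35 .
\]
In case (b), $\mathrm{KL}(Q_v\|Q_0)=nw_1s_1\tanh(s_1/2)\le\frac14\log N_1$. Fano's inequality bounds the success probability by $(\max_v\mathrm{KL}(Q_v\|Q_0)+\log2)/\log N_1\le1/2$. In case (c), $Q_v(B_v)\le Q_0(B_v)+nw_1$, so the success probability is at most $1/16+1/2$. This proves the claim.

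Let $L'\in[0,L]$ be the sum of $w_j\min\{s_j,1\}$ over the trees and levels at which the learner fails. Then $\E L'\ge2L/5$, so $\Pr(L'\ge L/5)\ge1/4$. The same bound holds for some fixed $z$. By \eqref{eq:ml}, the excess risk is at least $2L'/5$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $0<r\le1$. Then $\Phi_G(r)\le\underline\Phi_G(r)+3r\Log(1/r)$. If $G$ is regular, or if $r$ is below a positive threshold depending only on $G$, then $\Phi_G(r)\lesssim\underline\Phi_G(r)+r$.
\end{lemma}
\begin{proof}
Put $g(s)=\log(1+G(s)/r)\le\log(1+1/r)$. For $s\ge1$ we have $\log(1+s^2G(s)/r)\le2\log s+g(s)$. So the range $s\ge1$ contributes at most $2r+r\int_1^\infty g(s)s^{-2}ds$ to $\Phi_G(r)$. This proves the first claim.

If $G\le r$ everywhere, the last integral is at most $\log2$, and the second claim follows. Otherwise let $s_0=\inf\{s\ge1:G(s)>r\}$. The integral is at most $\log2+\log(1+1/r)/s_0$. It suffices to show that $G(4s_0)\ge\sqrt r$, because then $\underline\Phi_G(r)\ge\frac r{8s_0}\log(1+1/r)$. For regular $G$, we have $G(4s_0)\ge\sqrt{G(2s_0)}>\sqrt r$. For general $G$, let $\sigma=\inf\{s\ge1:G(s)>0\}\le s_0$. Then $G(4s_0)\ge G(2\sigma)>0$, so $r\le G(2\sigma)^2$ is enough.
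\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first treat $\mathcal T_k$ for $k\le d$, and put $r=k/n\le1$. A sum of a bounded number of unavoidable quantities is unavoidable, since it is comparable to the largest of them. We therefore handle the terms of $\underline R_G(n,k,u)$ separately.

\emph{Step 1: single levels.} Apply Lemma~\ref{lem:tree} with $T=1$ in three ways.
\begin{itemize}
\item Case (c), with $N_1=16$ and $w_1=1/(16n)$, shows that $r$ is unavoidable.
\item For $s_1=s\le1$, take $N_1=16$ and $w_1=\min\{G(s)/(16k),1/(2ns^2)\}$. Then \eqref{eq:budget} and (a) hold, so $\min\{sG(s),r/s\}$ is unavoidable.
\item For $s_1=s\ge1$ with $G(s)\ge256r$, take $N_1=\lfloor\sqrt{G(s)/r}\rfloor$ and $w_1=\log N_1/(4ns)$. Then $kN_1w_1\le rN_1^2\le G(s)$ and (b) holds, so $\frac rs\log(1+G(s)/r)$ is unavoidable. If $G(s)<256r$, this quantity is $O(r)$ and is covered by the first item.
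\end{itemize}

\emph{Step 2: the integral.} Let $\mathcal S=\{1,\frac12,\frac14,\dots\}$ and $\ell(s)=\log_2(s^2G(s)/r)$. The function $\ell$ is nondecreasing and tends to $-\infty$ as $s\to0$. By monotonicity,
\begin{equation}\label{eq:dyadic}
r\int_0^1\log\Big(1+\frac{s^2G(s)}r\Big)\frac{ds}{s^2}\le\sum_{s\in\mathcal S}\frac rs\log(1+2^{\ell(s)}).
\end{equation}
Consider first the terms with $\ell(s)<16$, and let $s_0$ be the largest such $s\in\mathcal S$. Their sum is at most
\[
\sum_{s\in\mathcal S,\ s\le s_0}sG(s)\le2s_0G(s_0)\le2^{17}\min\{s_0G(s_0),r/s_0\},
\]
which is unavoidable by Step 1.

If other terms remain, let $s_1$ be the least $s\in\mathcal S$ with $\ell(s)\ge16$. Given $s_j$, write $\ell_j=\ell(s_j)$, and let $s_{j+1}$ be the least $s\in\mathcal S$ with $\ell(s)\ge2\ell_j$. Stop at $s_T$ when no such $s$ exists. From $s_j$ up to but excluding $s_{j+1}$ (or up to $1$, if $j=T$), we have $\log(1+2^{\ell(s)})\le2\ell_j$. So the remaining terms of \eqref{eq:dyadic} sum to at most $4r\sum_j\ell_j/s_j$.

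Now take $N_j=2^{\lfloor\ell_j/4\rfloor}\ge16$ and $w_j=\log N_j/(4ns_j^2)$. Since $\sum_{i\le j}\ell_i\le2\ell_j$, we have $M_j\le2^{\ell_j/2}$. Using $r/s_j^2=2^{-\ell_j}G(s_j)$, $\log N_j\le2^{\ell_j/4}$ and $\ell_j\ge4j$, we obtain
\[
kM_jw_j\le2^{-\ell_j/4}G(s_j)\le2^{-j}G(s_j).
\]
Hence \eqref{eq:budget} holds, and the total mass is at most $1$. Lemma~\ref{lem:tree}(a) applies with $L\asymp r\sum_j\ell_j/s_j$. Together with Step 1, this shows that $\underline\Phi_G(r)+r$ is unavoidable.

\emph{Step 3: the confidence terms.} Put mass $w$ and log-odds $s$ on one node of level one, and put the remaining mass on $o$. The two choices of the Bayes label at this node give sample laws $Q$ and $Q'$.

For $s\le1$, take $w=\min\{G(s),u/(ns^2)\}$. Then $\mathrm{KL}(Q\|Q')\le nws^2/2\le u/2$. The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy09} states that $Q(B)+Q'(B^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for every event $B$. So under one of the two laws, the learner mislabels the node with probability at least $\sqrt\delta/4>\delta$. Its excess risk is then at least $\frac25\min\{sG(s),u/(ns)\}$.

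For $s=\infty$, take $w=u/(4n)\le1/4$. The node is absent from the sample with probability $(1-w)^n\ge e^{-2nw}=\sqrt\delta$. Under one of the two laws it is therefore mislabeled with probability at least $\sqrt\delta/2>\delta$. So $u/n$ is unavoidable. The values $s>1$ contribute at most $u/n$ to $\phi_G(u/n)$, so $\phi_G(u/n)+u/n$ is unavoidable.

\emph{Step 4: halfspaces.} For $d\le2$, take $k=d$. For $d\ge3$, take $k=\lfloor d/3\rfloor\ge d/5$, so that $\underline R_G(n,d,u)\le5\underline R_G(n,k,u)$. All the families above live on finite trees. We embed them in $\mathbb R^d$ by an explicit instance of the fact that classes of VC dimension one have sign rank at most three \cite{AMY16}.

Assign a nonempty open interval $(y_v,y_v')$ to each node $v$, so that siblings receive disjoint subintervals of their parent's interval. Give each tree its own three coordinates. Map $v$ to $(-1,y_v+y_v',-y_vy_v')$ in those coordinates and to zero elsewhere, and map $o$ to the origin. For the chosen leaf of a tree, pick $t$ in its interval and use the weights $(t^2,t,1)$. The inner product with the image of $v$ is $(t-y_v)(y_v'-t)$, which is positive exactly when $v$ lies on the chosen path. So every target is a homogeneous halfspace.

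This proves the first assertion. The second follows from Lemma~\ref{lem:compare} with $r=d/n$.
\end{proof}

\begin{remark}
The classical analysis of ERM uses Tsybakov noise only through the Bernstein class condition $P(D_h)\le a\,\cE(h)^\alpha$ for $h\in\cH$. Under that weaker condition, no learner can remove the logarithm. To see this, fix $\alpha$ and let $r=d/n$ be small. Take $k=d$, $T=1$, and
\[
N_1=\lfloor r^{-\alpha/4}\rfloor,\qquad y=r\log N_1,\qquad s_1=3y^{\frac{1-\alpha}{2-\alpha}},\qquad w_1=\frac{\log N_1}{4ns_1^2}.
\]
Then $kw_1=y^{\alpha/(2-\alpha)}/36$, and the total mass $kN_1w_1$ tends to $0$ with $r$. Every $h\in\mathcal T_d$ has $P(D_h)\le2kw_1$, and the margin $m$ at the nodes is at least $y^{(1-\alpha)/(2-\alpha)}$. Thus $P(D_h)^{1-\alpha}\le m^\alpha$, which is the Bernstein class condition with $a=1$. Yet Lemma~\ref{lem:tree}(a) forces excess risk of order $y^{1/(2-\alpha)}\asymp(\alpha r\log(1/r))^{1/(2-\alpha)}$.
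\end{remark}

\subsection{Tsybakov and Massart noise}\label{app:calc}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Put $\kappa=\alpha/(1-\alpha)$, $\varepsilon=(br)^{1/(2-\alpha)}$, $t_0=r/\varepsilon$ and $p=\varepsilon^2/r$. Then $p^{2-\alpha}=b^2r^\alpha$, $t_0^2p=r$ and $F(vt_0)=\min\{1,pv^\kappa\}$. Substituting $s=vt_0$ gives
\[
\Phi_F(r)=\varepsilon\int_0^\infty\log\big(1+v^2\min\{1/p,v^\kappa\}\big)\frac{dv}{v^2},\qquad
\phi_F(r)=\varepsilon\sup_{v>0}\min\{v/p,\ v^{1+\kappa},\ 1/v\}.
\]

Suppose that $p\le1$. Then $\phi_F(r)=\varepsilon\asymp\rho(r)$. Write $\Lambda=\min\{\kappa,\log(1/p)\}$. We have $\log(1+v^2x)\le\log(1+v^2)+(\log x)_+$, as well as $\int_0^\infty\log(1+v^2)v^{-2}dv=\pi$ and $\int_1^\infty v^{-2}\log v\,dv=1$. Hence $\Phi_F(r)\le\varepsilon(\pi+\Lambda)$. Restricting the integral to $v\ge e$ gives $\Phi_F(r)\ge\varepsilon(2+\Lambda)/e$. Finally, $1+\kappa=1/(1-\alpha)$ and $1+\log(1/p)\asymp\Log(r^{-\alpha}a^{-2})$.

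Suppose instead that $p>1$. Then $\rho(r)=\sqrt r$ and $r^{-\alpha}a^{-2}<1$, so the minimum in the statement has constant order. Since $\sqrt r>t_0$, we have $F(\sqrt r)=1$ and hence $\phi_F(r)=\sqrt r$. The bounds $\phi_F\le2\Phi_F$ and $F\le1$ give $\sqrt r/2\le\Phi_F(r)\le\pi\sqrt r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:massart}]
The model is $\NP_\cH(G)$ for the regular profile $G=\mathbf 1_{[\sigma,\infty)}$. For $r\le\sigma^2$ we have $\phi_G(r)=r/\sigma$ and
\[
\Phi_G(r)=\frac r\sigma\int_1^\infty\log\Big(1+\frac{v^2\sigma^2}r\Big)\frac{dv}{v^2}\asymp\frac r\sigma\Log\frac{\sigma^2}r .
\]
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
We may assume that $\varepsilon\le1$. Put $M=\max\{\varepsilon,\tau\}\le1$, $\gamma=\frac12(\varepsilon/M)^{1-\alpha/2}$, $q=\lceil u\rceil$, and
\[
V=\sup_{D\in\cC}\big(|\hat\mu(D)-\mu(D)|-\gamma\mu(D)\big)_+ .
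\]
Take $J$ from Lemma~\ref{lem:sum}, applied to the profile $F$ with $n\gamma^2$ in place of $n$. Use the layers $A_{-J},\dots,A_0$ from the proof of Lemma~\ref{lem:region}, and one final layer $A_1=\{\lambda>1\}$. Then $P(A_j)\le F(2^j)$ for all $j$, and $m\ge2^j/5$ on $A_j$ for $j>-J$. Apply Lemma~\ref{lem:offset} on $A_j$ with $\zeta=\xi$ and $\theta=\gamma2^j/5$, paying an additional $\theta F(2^{-J})$ on $A_{-J}$ as before. This gives
\[
\|V\|_q\lesssim\gamma2^{-J}F(2^{-J})+\sum_{j=-J}^1\frac{d\Log(n\gamma^24^jF(2^j)/d)+q}{n\gamma2^j}\lesssim\gamma R_F(n\gamma^2,d,u).
\]
By Lemma~\ref{lem:eval} and the inequality $(d+u)/n\le2\varepsilon^{2-\alpha}$,
\[
R_F(n\gamma^2,d,u)\lesssim\gamma^{-\frac2{2-\alpha}}\varepsilon+\gamma^{-2}\varepsilon^{2-\alpha}\lesssim M+M^{2-\alpha}\lesssim M .
\]
So $V\lesssim\gamma M$ with probability at least $1-\delta$. For any ERM $h$ and any $g\in\cH$, the inequality $\hat\mu(D_h)\le\hat\mu(D_g)$ yields $(1-\gamma)\cE(h)\le(1+\gamma)\cE(g)+2V$. Taking the infimum over $g$ and using $\gamma\le1/2$, we conclude that
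\[
\cE(h)-\tau\le4\gamma\tau+4V\lesssim\gamma M\le\varepsilon+\tau^{\alpha/2}\varepsilon^{1-\alpha/2}.\qedhere
\]
\end{proof}

\section{Concentration Inequalities}\label{app:conc}
We use three published results. Let $\mathcal F$ be a class of functions with envelope $\bar f\le1$, and put
\[
Z=\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(x_i,y_i)-\E f\Big|,\qquad
I(\sigma)=\sup_Q\int_0^\sigma\sqrt{1+\log N(\epsilon\|\bar f\|_{L_2(Q)},\mathcal F,L_2(Q))}\,d\epsilon .
\]
Here $N$ is the covering number, and $Q$ ranges over finitely supported probability measures.
\begin{enumerate}
\item[(F1)] A class of sets of VC dimension $d$ has $L_1(Q)$ covering number at most $e(d+1)(2e/\epsilon)^d$ at radius $\epsilon\le1$ \cite{Hau95}.
\item[(F2)] We have $\E Z\lesssim I(1)\|\bar f\|_2/\sqrt n$ \cite[Theorem 2.14.1]{VW96}. If $\sigma\in(0,1)$ and $\E f^2<\sigma^2\E\bar f^2$ for all $f\in\mathcal F$, then $\E Z\lesssim I(\sigma)\|\bar f\|_2/\sqrt n+I(\sigma)^2/(\sigma^2n)$ \cite[Theorem 2.1]{VW11}.
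\item[(F3)] If $\E f^2\le v$ for all $f\in\mathcal F$, then $Z\lesssim\E Z+\sqrt{vt/n}+t/n$ with probability at least $1-e^{-t}$ \cite{Bou02}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
Assume that $p=P(A)>0$. Let $Z(v)$ be the supremum of $\mathrm{dev}(D\cap A)$ over those $D\in\cC$ with $P(D\cap A)\le v$, or $0$ if there are none. The functions $\zeta\mathbf 1_{D\cap A}$ have envelope $\mathbf 1_A$. An $\epsilon^2$-cover of $\cC$ in $L_1(Q(\cdot\mid A))$ yields a cover of these functions in $L_2(Q)$ at radius $\epsilon\sqrt{Q(A)}$. By (F1), therefore, $I(\sigma)\lesssim\sigma\sqrt{d\Log(\sigma^{-2})}$ for $\sigma\le1$.

Apply the second part of (F2) with $\sigma^2=2v/p$ if $v<p/2$, and the first part otherwise. Together with (F3), this gives a universal $C_0\ge1$ such that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:local}
Z(v)\le C_0(\sqrt{vB}+B),\qquad\text{where }B=\frac{d\Log(p/v)+t}n .
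\end{equation}
Fix $t\ge1$, and put
\[
v_0=16C_0^2\,\frac{d\Log(n\theta^2p/d)+t}{n\theta^2},\qquad v_i=2^iv_0,\qquad t_i=2^it\qquad(i\ge0).
\]
Since $v_i\ge d/(n\theta^2)$, the value of $B$ at $(v_i,t_i)$ is at most $\theta^2v_i/(16C_0^2)$. So \eqref{eq:local} gives $Z(v_i)\le\theta v_i/2$ for all $i$, except with probability $\sum_ie^{-2^it}\le2e^{-t}$.

On this event, if $v_{i-1}<P(D\cap A)\le v_i$ for some $i\ge1$, then $\mathrm{dev}(D\cap A)\le\theta P(D\cap A)$. If $P(D\cap A)\le v_0$, then $\mathrm{dev}(D\cap A)\le\theta v_0/2$. The supremum in the lemma is thus at most $\theta v_0/2$ with probability at least $1-2e^{-t}$. Integrating this tail over $t$ gives the moment bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quiet}]
Put $\beta=s/2\ge1/2$ and $p=P(A)$. For $x\in A$ we have $\Pr(\xi=-1\mid X=x)\le1/(1+e^s)$, and therefore
\[
\E[e^{-\beta\xi}\mid X=x]\le\frac{2e^{s/2}}{1+e^s}=\frac1{\cosh\beta}\le e^{-\beta/5}.
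\]
The last step holds because $\beta^{-1}\log\cosh\beta$ is increasing and exceeds $1/5$ at $\beta=1/2$.

Condition on $x_1,\dots,x_n$, and let $N_A$ of them lie in $A$. For any fixed subset of these $N_A$ indices, Markov's inequality shows that the sum of $\frac15-\xi(x_i,y_i)$ over the subset exceeds $nt$ with probability at most $e^{-\beta nt}$. By Sauer's lemma, $\cC$ picks out at most $\sum_{i\le d}\binom{N_A}i$ such subsets. The expectation of this number is
\[
\sum_{i\le d}\binom nip^i\le\sum_{i\le d}\frac{(np)^i}{i!}\le e^d(1+np/d)^d .
\]
By a union bound, the supremum in the lemma exceeds $t>0$ with probability at most $\exp(2d\Log(np/d)-nst/2)$. Integrating the tail completes the proof.
\end{proof}

\end{document}
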